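# FINITE DIFFERENCES CAN OUTRUN EXACT GRADIENTS: STEPSIZE HEDGING WITH OPTIMAL ANYTIME EXPONENT 4/3

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how fast two-point zeroth-order (ZO) gradient descent can be made by stepsizes alone. We give a deterministic, predetermined schedule of positive stepsizes and smoothing radii under which *every* iterate satisfies $f(x_t)-f^\star=O(r^{1/3}t^{-4/3+\eta})$ with high probability. Here $f$ is any smooth convex function, $\eta>0$ is arbitrary, and $r\le d$ is an effective rank. The exponent exceeds the Silver exponent $1.2716$ and the anytime exponent $1.119$, which are optimal for exact gradient descent in unrestricted dimension. In the large-batch limit, we prove that no choice of stepsizes and radii has anytime exponent above $4/3$. With exact gradients the exponent is at most $1.3$, even if factors polynomial in $d$ are allowed. Smoothing therefore provably reduces the number of iterations. Our batches are polynomially large, so the gain is in sequential rounds and not in total queries.

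## 1 INTRODUCTION

Zeroth-order methods minimize a function from its values. The simplest one estimates a gradient from symmetric differences and steps against it. It carries no optimizer state, and the queries of one step can run in parallel. These features underlie forward-only fine-tuning (Malladi et al., 2023) and evolution strategies (Salimans et al., 2017).

**Acceleration by stepsizes.** Gradient descent (GD) with Silver stepsizes has error $O(T^{-1.2716})$ at a prescribed horizon $T$ (Altschuler & Parrilo, 2025). If the guarantee must hold at every iterate, the rate is $O(t^{-1.119})$ (Zhang et al., 2025). Both exponents are optimal for deterministic predetermined steps in unrestricted dimension (Ye & Liu, 2026; Jeong & Hong, 2026).

**Smoothing as a cost.** The paper *Silver Stepsize for Faster Zeroth-Order Optimization*, cited below as ZO-Silver, proposes to run the Silver schedule on the smoothed objective $f_\mu$ that two-point estimators differentiate. In that analysis, smoothing only adds error terms, and the aim is to retain the first-order rate.

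**This work: smoothing as a resource.** We show that $f_\mu$ admits schedules that are faster than any available for $f$. Under Gaussian smoothing, the Hessian of $f_\mu$ is nearly constant, in a multiplicative sense, on balls of radius slightly below $\mu$. Inside such a ball one can use Chebyshev stepsizes, which are unstable on general convex functions.

**Motivation.** Take unit smoothness and unit initial distance, and ignore the dimension. Accuracy $\varepsilon$ permits $\mu\approx\sqrt\varepsilon$, so the trajectory crosses about $\varepsilon^{-1/2}$ balls. At gradient norm $\varepsilon$, crossing one ball needs stepsizes that sum to $\varepsilon^{-1/2}$. Chebyshev steps supply this sum in $\varepsilon^{-1/4}$ iterations. The total is $\varepsilon^{-3/4}$.

Our contributions are as follows.

- **Anytime exponent 4/3.** We prove the rate $r^{1/3}t^{-4/3+\eta}$ without momentum, averaging, line search or random stepsizes (Theorem 4.4).
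- **Robust Chebyshev blocks.** We construct blocks of $S^{1/2+\eta}$ steps with sum $S$ that tolerate arbitrary non-commuting relative perturbations of the Hessian of size $1/\mathrm{polylog}\,S$ (Lemma 4.2).
- **Optimality.** No schedule of stepsizes and radii exceeds $4/3$ in the large-batch limit (Theorem 5.1).
- **Separation.** Exact gradients cannot exceed $13/10$ under the same rules (Theorem 5.2).

**Organization.** Section 3 fixes notation and defines the blocks. Section 4 gives the algorithm and its guarantee, and Section 5 gives the lower bounds. The longer proofs are in Appendices A–C.

## 2 RELATED WORK

**Zeroth-order smoothing.** Two-point estimators are analyzed by Duchi et al. (2015) and Nesterov & Spokoiny (2017). The latter obtain the rate $t^{-2}$ with momentum. Local stability of Gaussian convolutions was used for parallel optimization by Carmon et al. (2023) and Jambulapati et al. (2024), and Lemma 4.1 is a version of their observation. Their algorithms place local solvers inside a momentum scheme.

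**Chebyshev schedules.** These go back to Young (1953). Stable orderings on quadratics are studied by Lebedev & Finogenov (1971) and Agarwal et al. (2021). Recursive interleaving of long and short steps appears in Kelner et al. (2022). Liu et al. (2026) use Chebyshev blocks in nonconvex optimization.

**Stepsize hedging.** Kornowski & Shamir (2024) posed the anytime question. Adaptive steps reach exponent $1.275$ (Divilkovskiy, 2026). The largest exponent we know of for randomized steps is $1.306$, in expectation (arXiv:2612.49304). Those results are dimension-free and use one exact gradient per step.

**Lower bounds.** Tsai et al. (2026) bound the anytime exponent of exact GD by $1.334$, by limiting the number and size of long steps. Theorem 5.1 follows this plan and extends it to arbitrary radii. Theorem 5.2 uses the chain construction of Ma & Chen (2026), which we localize to polylogarithmic dimension.

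## 3 PRELIMINARIES

### 3.1 PROBLEM SETUP AND NOTATION

Let $f:\mathbb R^d\to\mathbb R$ be convex and $L$-smooth, with a minimizer $x^\star$ satisfying $\|x_0-x^\star\|\le R$. Put $f_\mu(x)=\mathbb E f(x+\mu u)$ with $u\sim\mathcal N(0,I)$. This function is convex and $L$-smooth, and $f\le f_\mu\le f_{\mu'}$ for $\mu\le\mu'$. With independent Gaussian directions, ZO gradient descent is

$$x_{t+1}=x_t-\frac{\alpha_t}{L}\widehat g_t,\qquad \widehat g_t=\frac1{B_t}\sum_{i=1}^{B_t}\frac{f(x_t+\mu_tu_{t,i})-f(x_t-\mu_tu_{t,i})}{2\mu_t}\,u_{t,i}.\tag{1}$$

The estimator is conditionally unbiased for $\nabla f_{\mu_t}(x_t)$. Its large-batch limit is the *mean iteration*

$$x_{t+1}=x_t-\frac{\alpha_t}{L}\nabla f_{\mu_t}(x_t).\tag{2}$$

Exact GD is the case $\mu_t\equiv0$. A *schedule* is a deterministic sequence $\alpha_t,\mu_t\ge0$ that is fixed before any query.

**Definition 3.1.** A family of schedules, one for each $d,L,R$, has *anytime exponent* $q$ if there are constants $C,p$ such that (2) satisfies $f(x_t)-f^\star\le Cd^pLR^2t^{-q}$ for all $d$, all $t\ge1$ and all $f$ as above.

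### 3.2 NESTED CHEBYSHEV STEPSIZES

Fix $\eta\in(0,1/3)$. Choose $K\ge2$ so large that $n=\lceil4\sqrt{K+1}\ln(K+1)\rceil$ satisfies $n+1\le\min\{K/2,K^{1/2+\eta}\}$. In Sections 3.2–4 and Appendices A–B, constants $c,C,C_1$ depend only on $\eta$. With $\mathcal T_n$ the Chebyshev polynomial, define $h_1,\dots,h_n\in(1/2,K)$, in any order, by

$$V(x)=\frac{\mathcal T_n(1+2/K-2x)}{\mathcal T_n(1+2/K)}=\prod_{i=1}^n(1-h_ix).$$

The *blocks* are the stepsize lists $W_0=(1,1)$ and

$$W_j=(W_{j-1},\,K^{j-1}h_1,\,W_{j-1},\,\dots,\,K^{j-1}h_n,\,W_{j-1}).$$

Write $N_j$ for the length of $W_j$, $S_j$ for its sum, and $P_j(\lambda)=\prod_{\alpha\in W_j}(1-\alpha\lambda)$.

**Lemma 3.2.** *We have $2K^j\le S_j\le2nK^j$ and $N_j\le3S_j^{1/2+\eta}$. Also $|P_j(\lambda)|\le(1+K^j\lambda)^{-2}$ on $[0,1]$.*

*Proof.* See Appendix A. □

## 4 ZO-CHEBYSHEV: ALGORITHM AND THEORETICAL ANALYSIS

**Roadmap of this section.** We show that smoothing stabilizes the Hessian and that a block tolerates the remaining variation. Each block then acts as an inexact proximal step, which yields the rate. The algorithm is listed last.

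### 4.1 ASSUMPTIONS AND ORACLE MODEL

The oracle returns exact values. We know $L$, $R$ and a number $r\ge1$ such that

$$f_\mu(x^\star)-f^\star\le\tfrac12Lr\mu^2\quad\text{for all }\mu.\tag{3}$$

The choice $r=d$ is always valid. So is any $r\ge1$ with $\operatorname{tr}\nabla^2f\le Lr$ almost everywhere, because $\partial_\mu f_\mu=\mu\operatorname{tr}\nabla^2f_\mu$. The lemmas below take $L=1$.

### 4.2 INGREDIENTS (HESSIAN STABILITY, ROBUST BLOCKS, INEXACT PROXIMAL STEPS)

**Lemma 4.1** (Hessian stability). *Let $\mu>0$, $0<\delta\le1$, $0<\nu\le1/e$, and $H(x)=(1-\nu)\nabla^2f_\mu(x)+\nu I$. If $\|w\|\le\delta\mu/(8\sqrt{\ln(1/\nu)})$, then*

$$(1-\delta)H(x)\preceq H(x+w)\preceq(1+\delta)H(x).$$

*Proof.* Almost everywhere $0\preceq\nabla^2f\preceq I$. A change of Gaussian measure gives

$$\nabla^2f_\mu(x+w)=\mathbb E[Z\,\nabla^2f(x+\mu u)],\qquad Z=e^{az-a^2/2},$$

where $a=\|w\|/\mu$ and $z$ is standard normal. The event $|Z-1|>\delta$ forces $|z|>\delta/(4a)\ge2\sqrt{\ln(1/\nu)}$, so it has probability at most $\nu^2$. Also $\mathbb E(Z-1)^2=e^{a^2}-1\le\delta^2$. Splitting on this event and using Cauchy–Schwarz gives

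$$\pm\big(\nabla^2f_\mu(x+w)-\nabla^2f_\mu(x)\big)\preceq\delta\nabla^2f_\mu(x)+\delta\nu I.$$

Multiply by $1-\nu$. □

**Lemma 4.2** (Robust block). *There is $C_1\ge2$ with the following property. Let $W_j=(\alpha_1,\dots,\alpha_N)$ have sum $S$, and let $\Gamma\ge C_1\ln^3(1+S)$. Suppose $0\prec H\preceq I$ and*

$$(1-1/\Gamma)H\preceq H_i\preceq(1+1/\Gamma)H\quad\text{for all }i.$$

*Put $\Phi_{uv}=(I-\alpha_{v-1}H_{v-1})\cdots(I-\alpha_{u+1}H_{u+1})$ for $0\le u<v\le N+1$. For any vector $g$, put $g_i=\Phi_{0i}g$ and $g_+=g_{N+1}$. Then*

$$\|\Phi_{uv}\|\le\Gamma S^2,\qquad\Big(\sum_{i=1}^N\alpha_i\|g_i-g_+\|\Big)^2\le\Gamma^2S^2\big(\|g\|^2-\|g_+\|^2\big).\tag{4}$$

*For $j=0$, (4) holds for arbitrary $0\preceq H_i\preceq I$.*

*Proof.* See Appendix A. □

In particular $\|g_+\|\le\|g\|$, with no loss from the perturbation. This matters because we concatenate polynomially many blocks.

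**Lemma 4.3** (One block on the smoothed objective). *Let $F=f_\mu$, $S=S_j$, $\Gamma\ge C_1\ln^3(1+S)$, $0<\nu\le1/e$ and $G>0$. Assume $\omega:=5\Gamma^2S^4\nu G\le G$. If $j\ge1$, assume also*

$$3\Gamma SG\le\frac{\mu}{8\Gamma\sqrt{\ln(1/\nu)}}.$$

*Run $W_j$ from a point $x$ with $\|\nabla F(x)\|\le G$, using estimates of $\nabla F$ with error at most $\nu G$. Then all iterates lie within $3\Gamma SG$ of $x$. For some $D\in[0,\|\nabla F(x)\|]$, the endpoint $x_+$ satisfies*

$$\|\nabla F(x_+)\|\le\sqrt{\|\nabla F(x)\|^2-D^2}+\omega,\qquad\|x_+-x+S\nabla F(x_+)\|\le\Gamma SD+3S\omega.$$

*Proof.* See Appendix B. □

### 4.3 MAIN RESULTS

**Theorem 4.4** (Anytime rate). *For every $\eta\in(0,1/3)$ there is $C_\eta$ such that, with probability at least $1-\beta$, Algorithm 1 satisfies*

$$f(x_t)-f^\star\le C_\eta\,LR^2\,r^{1/3}\,t^{-4/3+\eta}\qquad\text{for all }t\ge1.$$

*Its batches satisfy $B_t\le C_\eta d^3(t+1)^{21}/\beta$. The mean iteration with the same schedule satisfies the error bound deterministically.*

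*Proof.* See Appendix B. □

**Corollary 4.5** (Restarts). *If $f$ is also strongly convex with condition number $\kappa$, a predetermined schedule reaches $\|x-x^\star\|\le\varepsilon R$ with probability $1-\beta$ in $O_\eta\big((r^{1/3}\kappa)^{3/4+\eta}\log(1/\varepsilon)\big)$ iterations, for $\varepsilon\le1/2$.*

*Proof.* By strong convexity and Theorem 4.4, the distance bound halves once $t^{4/3-\eta}\ge8C_\eta r^{1/3}\kappa$. Restart with $R/2$, and divide $\beta$ among the restarts. □

For exact GD in unrestricted dimension, the optimal dependence is $\kappa^{0.7864}$ (Jeong & Hong, 2026).

*Remark* 4.6 (The inexact Silver identity). We do not use Lemma 4.3 of ZO-Silver, which charges unbiased noise $\zeta_t$ only $\sum_t\alpha_t^2\mathbb E\|\zeta_t\|^2$. That bound fails in general.

To see this, let $\rho=1+\sqrt2$, $\gamma=1/(2\rho)$ and $f'(x)=\max\{x,-\gamma\}$. Start a Silver block of length $2^k-1$ at the minimizer $0$. Let the only noise be a symmetric displacement $\pm1$ just before the middle step $1+\rho^{k-2}$. From $+1$, that step lands at $-\rho^{k-2}$. The remaining steps sum to $\rho^{k-1}-1$, so the run ends at $-\rho^{k-2}/2-\gamma$. The expected gap is at least $\rho^{k-3}/8$, whereas the claimed bound is $1$.

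### 4.4 ALGORITHM

Let $\Gamma_k=\max\{C_1,1000\}\,k^3$. Choose $k_0\ge1$ such that $\Gamma_k^6\le2^k$ for all $k\ge k_0$. Rescale the variable and the function so that $L=1$ and $R=2^{-k_0}$.

---

**Algorithm 1** ZO-CHEBYSHEV

1. **for** stages $k=k_0,k_0+1,\dots$ **do**
2. &emsp;Set $\mu=2^{-k}/\sqrt r$ and $B=\lceil288\,d^32^{21k}/\beta\rceil$.
3. &emsp;**for** phases $i=0,\dots,k$ **do**
4. &emsp;&emsp;Set $G=\Gamma_k2^{-k-i}$.
5. &emsp;&emsp;Take the largest $j$ with $S_jG\le\mu/\Gamma_k^3$, or $j=0$ if there is none.
6. &emsp;&emsp;Run (1) through $\lceil2^{k+i}/S_j\rceil$ consecutive copies of $W_j$.

---

No parameter depends on the observed function values or on a stopping time.

## 5 LOWER BOUNDS

**Theorem 5.1** (Optimality). *Every family of schedules with anytime exponent $q$ has $q\le4/3$. Hence the supremum of anytime exponents is exactly $4/3$.*

**Theorem 5.2** (Smoothing is necessary). *Every family of schedules with $\mu_t\equiv0$ and anytime exponent $q$ has $q\le13/10$.*

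*Proof.* See Appendix C for both theorems. □

Theorem 5.1 allows the radii to vary arbitrarily from step to step. Theorem 5.2 shows that the dimension factor in Theorem 4.4 does not explain the gain, since exact GD is granted any polynomial factor and remains slower.

## 6 CONCLUSION

Finite differences change what stepsize hedging can achieve. Gaussian smoothing makes a smooth convex function locally close enough to a quadratic for nested Chebyshev steps to work. The resulting anytime exponent $4/3$ is optimal for the mean iteration and is out of reach for exact gradients.

**Limitations.** The results concern iterations. The batches and the constant $C_\eta$ are large and unoptimized, and we claim no gain in total queries. Momentum methods remain faster. The lower bounds cover the mean iteration with deterministic nonnegative steps. We report no experiments.

**Outlook and future directions.** It remains to find the smallest batches that preserve the exponent, and the optimal exponent of (2) at a prescribed horizon.

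## A NESTED BLOCKS AND THEIR ROBUSTNESS

*Proof of Lemma 3.2.* Write $1+2/K=\cosh\vartheta$. Then $\sinh\vartheta=2\sqrt{K+1}/K$ and $\vartheta\ge1/\sqrt{K+1}$. Therefore

$$\mathcal T_n(1+2/K)\ge(1+K)^2,\qquad\sum_ih_i=-V'(0)=\frac{nK\tanh(n\vartheta)}{\sqrt{K+1}}\ge2K.$$

We claim that $|V(x)|\le(1+Kx)^{-2}(1+x)^{2n+2}$ for $x\ge0$. There are three ranges.

- On $[0,1/K]$, we have $0\le V(x)\le e^{-2Kx}$.
- On $[1/K,1]$, we have $|V(x)|\le(1+K)^{-2}$.
- For $x\ge1$, we have $|V(x)|\le(4x)^n(1+K)^{-2}$. Now use $4x\le(1+x)^2$ and $1+Kx\le(1+K)(1+x)$.

Since $P_0=(1-\lambda)^2$ and $P_j=V(K^{j-1}\lambda)P_{j-1}^{n+1}$, the bound on $P_j$ follows by induction. The other bounds follow from $S_j=(n+1)S_{j-1}+K^{j-1}\sum_ih_i$ and $N_j+1=3(n+1)^j$. □

*Proof of Lemma 4.2.* If $j=0$ and $0\preceq H_i\preceq I$, then $\|\Phi_{uv}\|\le1$ and $\|g_i-g_{i+1}\|^2\le\|g_i\|^2-\|g_{i+1}\|^2$. These give (4). We turn to the main statement.

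A step has *level* $l$ if it was inserted when forming a copy of $W_l$. The steps of $W_0$ have level $0$, and the endpoints $0$ and $N+1$ are given level $j+1$. Put $S'=1+S$ and

$$m_{uv}=1+\sum_{u<i<v}\alpha_i,\qquad Q_{uv}(\lambda)=\prod_{u<i<v}(1-\alpha_i\lambda),\qquad w_{uv}=\max_{0\le\lambda\le1}\Big(\lambda+\frac1{S'}\Big)|Q_{uv}(\lambda)|.$$

**Step 1: scalar products.** Suppose one of $u,v$ has level at least that of every step between them. We claim

$$|Q_{uv}(\lambda)|\le\frac{C}{1+\lambda m_{uv}}\quad\text{on }[0,1].\tag{5}$$

By symmetry, let that endpoint be $u$. Mark each step in $(u,v)$ whose level is positive and at least the level of every later step in $(u,v)$. A marked step of level $l$ is separated from the previous marked step, or from $u$, by exactly one copy of $W_{l-1}$. So the interval consists of pairs $(W_{l-1},K^{l-1}h)$, at most $n$ per level, followed by at most two unit steps.

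With $x=K^{l-1}\lambda$, a pair contributes at most $|1-hx|(1+x)^{-2}\le K/(1+x)$. Its contribution is at most $1$ unless $1/K<x<K$, which occurs for at most two levels. Single out one pair of the top level $l$. This gives $|Q_{uv}|\le K^{2n+1}/(1+K^{l-1}\lambda)$, and $m_{uv}\le1+S_l\le CK^{l-1}$. If there is no pair, then $m_{uv}\le3$ and $|Q_{uv}|\le1$. This proves (5).

For general $v>u+1$, let $z$ be the first step of highest level in $(u,v)$. Applying (5) on both sides of $z$ gives

$$w_{uv}\le\frac{C}{\max\{m_{uz},m_{zv}\}}+\frac{C\alpha_z}{m_{uz}m_{zv}}.$$

If $\alpha_z$ is at most this maximum, then $m_{uv}$ is at most three times the maximum. Otherwise the second term dominates the first. Hence

$$w_{uv}\le\frac C{m_{uv}}+\frac{C\alpha_z}{m_{uz}m_{zv}}.\tag{6}$$

For $v=u+1$, (6) holds without its last term.

**Step 2: sums over chains.** Define $Z_0(u,v)=1/m_{uv}$ and

$$Z_k(u,v)=\sum_{u<i_1<\dots<i_k<v}\frac{\alpha_{i_1}\cdots\alpha_{i_k}}{m_{ui_1}m_{i_1i_2}\cdots m_{i_kv}}.$$

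With $b=8(1+K)^2\ln S'$, we claim

$$Z_k(0,N+1)\le b^k/S'.\tag{7}$$

Let $u,v$ have level at least $l$, and let $i\in(u,v)$ have level $l'\le l$. If $l'\ge1$, a copy of $W_{l'-1}$ lies on each side of $i$ within $(u,v)$. Thus $\alpha_i\le K\min\{m_{ui},m_{iv}\}$, which also holds for $l'=0$. It follows that $m_{uv}\le(1+K)(m_{ui}+m_{iv})$, and then

$$\frac{\alpha_i}{m_{ui}m_{iv}}\le\frac{1+K}{m_{uv}}\Big(\frac{\alpha_i}{m_{ui}}+\frac{\alpha_i}{m_{iv}}\Big)\le\frac{(1+K)^2}{m_{uv}}\Big(\ln\frac{m_{u,i+1}}{m_{ui}}+\ln\frac{m_{i-1,v}}{m_{iv}}\Big).$$

By telescoping, the sum over all such $i$ is at most $b/(4m_{uv})$.

Now consider the chains in $(u,v)$ whose levels are all at most $l$, and split each at its first element of highest level. Induction on $k$ shows that they contribute at most $\mathrm{Cat}_k\,(b/4)^k/m_{uv}$, where $\mathrm{Cat}_k\le4^k$ is the Catalan number. This proves (7).

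Every step is at least $1/2$, and every $m_{uv}$ is at most $S'$. Adjoining the endpoints to a chain therefore gives

$$\sum_{t=1}^N\alpha_tZ_k(0,t)\le S'Z_{k+1}(0,N+1)\le b^{k+1},\qquad Z_k(u,v)\le4S'b^{k+2}.\tag{8}$$

**Step 3: the matrix expansion.** Write $H_i=H+H^{1/2}E_iH^{1/2}$ with $\|E_i\|\le1/\Gamma$. Put $\widehat H=H+I/S'$ and $\Psi=H\widehat H^{-1}\preceq I$.

Expand $\Phi_{uv}$ according to the chain of indices at which $E_i$ is selected. An interior gap of the chain contributes a factor $HQ(H)$, of norm at most the corresponding $w$. Each end contributes $\Psi^{1/2}$ times $\widehat H^{1/2}Q(H)$, and the latter has norm at most $\sqrt{S'}\,w$.

Apply (6) to every gap. A chain of length $k\ge1$ becomes a sum of chains of lengths $k'\in[k,3k]$, each with coefficient at most $(C^2/\Gamma)^k$. Each resulting chain arises in at most $2^{k'}$ ways. For $\Gamma\ge C^2$, we obtain

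$$\Phi_{uv}=Q_{uv}(H)+\Psi^{1/2}X_{uv}\Psi^{1/2},\qquad\|X_{uv}\|\le S'\sum_{k\ge1}\theta^kZ_k(u,v),\tag{9}$$

where $\theta=2(C^2/\Gamma)^{1/3}$. Taking $C_1$ large makes $\theta b$ smaller than any prescribed constant.

**Step 4: conclusion.** Put $y_{uv}=S'w_{uv}+\|X_{uv}\|$, so that $\|\Phi_{uv}\|\le y_{uv}$. By (6)–(9),

$$y_{uv}\le CS^2b^3,\qquad y_{0,N+1}\le Cb,\qquad\sum_t\alpha_ty_{0t}\le CSb^2.$$

The first of these gives the first half of (4).

For $\lambda\le1/S'$ we have $|Q_{uv}(\lambda)-1|\le S'\lambda$. For larger $\lambda$, the corresponding eigenvalue of $\Psi$ is at least $1/2$. Since $S'w_{uv}\ge1$, it follows that $\|(\Phi_{uv}-I)g\|\le3y_{uv}\|\Psi^{1/2}g\|$. Hence

$$\sum_i\alpha_i\|g_i-g_+\|\le CSb^2\|\Psi^{1/2}g\|.\tag{10}$$

Lemma 3.2 gives $I-P_j(H)^2\succeq c\Psi$ for some $c\in(0,1]$. By (7) and (9), we may assume $\|X_{0,N+1}\|\le c/6$. Expanding the square in (9) gives

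$$\|g_+\|^2\le\|P_j(H)g\|^2+\tfrac c2\|\Psi^{1/2}g\|^2\le\|g\|^2-\tfrac c2\|\Psi^{1/2}g\|^2.$$

Together with (10), this proves (4) for large $C_1$. □

## B PROOF OF THE ANYTIME GUARANTEE

*Proof of Lemma 4.3.* Call the iterates $x_1=x,\dots,x_{N+1}=x_+$ and the estimation errors $\xi_i$. Let $\bar H_i$ be the average of $\nabla^2F$ on $[x_i,x_{i+1}]$. Put $H_i=(1-\nu)\bar H_i+\nu I$. Then

$$\nabla F(x_{i+1})=(I-\alpha_iH_i)\nabla F(x_i)+\alpha_i\zeta_i,\qquad\|\zeta_i\|\le\nu\|\nabla F(x_i)\|+\|\xi_i\|.$$

Assume inductively that $x_1,\dots,x_t$ lie within $3\Gamma SG$ of $x$. By Lemma 4.1, the matrices $H_1,\dots,H_{t-1}$ satisfy the hypothesis of Lemma 4.2 with $H=H(x)$. For $j=0$ we only need $0\preceq H_i\preceq I$. Complete the list with copies of $H$, and take $g=\nabla F(x)$.

For $i<t$ we have $\|\zeta_i\|\le5\Gamma S\nu G$. The first half of (4) then gives $\|\nabla F(x_i)-g_i\|\le\omega$ for $i\le t$. The second half gives $\sum_i\alpha_i\|g_i\|\le(\Gamma+1)SG$. Thus

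$$\|x_{t+1}-x\|\le(\Gamma+1)SG+S(\omega+\nu G)\le3\Gamma SG,$$

which completes the induction.

Finally, set $D^2=\|g\|^2-\|g_+\|^2$. The first claimed inequality follows from $\|\nabla F(x_+)-g_+\|\le\omega$. The second follows from (4) and the identity

$$x_+-x+S\nabla F(x_+)=-\sum_i\alpha_i\big(\nabla F(x_i)-\nabla F(x_+)+\xi_i\big).\qquad\square$$

*Proof of Theorem 4.4.* In stage $k$, write $F=f_\mu$, $\Gamma=\Gamma_k$, $\nu=2^{-7k}$ and $\Delta(x)=F(x)-f^\star\ge0$. By (3), $\Delta(x^\star)\le4^{-k}/2$. Assume for now that every estimation error in stage $k$ is at most $2^{-9k}$, and hence at most $\nu G$.

We show by induction that stage $k$ starts at a point with

$$\|x-x^\star\|\le6k,\qquad\Delta(x)\le\Gamma_k^24^{-k}/8.\tag{11}$$

Smoothness gives $\|\nabla F\|^2\le2\Delta$. Expanding $F$ at $x^\star$ shows $\Delta(x_0)\le2\cdot4^{-k_0}$, which is the base case. Also, (11) implies that phase $0$ starts with $\|\nabla F\|\le G/2$.

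**One phase.** Suppose phase $i$ starts with $\|\nabla F\|\le G/2$. Let it consist of $J$ blocks, each of sum $S$, and put $\tau=JS$. The parameter choices give

$$S\le2^k,\quad2\le J\le4^k,\quad\frac\Gamma G\le\tau\le\frac{2\Gamma}G,\quad SG\le2\Gamma2^{-k},\quad J\omega\le\frac G{12}.$$

The radius condition of Lemma 4.3 holds because $\Gamma\ge24\sqrt{\ln(1/\nu)}$. The gradient norm grows by at most $\omega$ per block, so the lemma applies to all $J$ blocks.

Let $z_0,\dots,z_J$ be the block boundaries, and put $e_m=z_m-z_{m-1}+S\nabla F(z_m)$. Telescoping the first inequality of the lemma gives $\sum_mD_m^2\le G^2/4+3JG\omega\le G^2/2$. The second then gives

$$\sum_m\|e_m\|^2\le2\Gamma^2S^2G^2,\qquad\sum_m\|e_m\|\le\Gamma G\sqrt{2\tau S}\le3/\Gamma.\tag{12}$$

Convexity at $z_m$ yields

$$\Delta(z_m)\le\Delta(z_{m-1})-\tfrac S2\|\nabla F(z_m)\|^2+\|e_m\|^2/(2S),\tag{13}$$

$$\|z_m-x^\star\|^2+2S\Delta(z_m)\le\big(\|z_{m-1}-x^\star\|+\|e_m\|\big)^2+S4^{-k}.\tag{14}$$

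Iterating (14) and using (12),

$$\Big(\|z_J-x^\star\|^2+2S\sum_{m=1}^J\Delta(z_m)\Big)^{1/2}\le\|z_0-x^\star\|+\sqrt{\tau4^{-k}}+3/\Gamma.$$

Here $\sqrt{\tau4^{-k}}\le2^{(i+1-k)/2}$, so the last two terms sum to at most $6$ over the whole stage. The left side is therefore at most $6(k+1)\le\Gamma/80$.

Consequently some $m\le\lceil J/2\rceil$ has $\Delta(z_m)\le(\Gamma/80)^2/\tau$. Sum (13) over the remaining blocks, of which there are at least $J/3$. One of their endpoints satisfies

$$\|\nabla F\|^2\le\frac6\tau\Big(\frac{\Gamma^2}{6400\,\tau}+\Gamma^2SG^2\Big)\le G^2\Big(\frac6{6400}+6\Gamma SG\Big)\le\frac{G^2}{64}.$$

Thus $\|\nabla F(z_J)\|\le G/8+J\omega\le G/4$, which is the starting condition of the next phase.

**End of the stage.** The last point has $\|x-x^\star\|\le6(k+1)$ and $\|\nabla F(x)\|\le\Gamma4^{-k}/4$. By convexity,

$$\Delta(x)\le4^{-k}\Big(\frac12+\frac{\Gamma^2}{320}\Big)\le\frac{\Gamma^24^{-k-1}}8.$$

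Reducing $\mu$ can only reduce $\Delta$, so (11) holds for $k+1$.

**All iterates.** By (12) and (13), $\Delta$ at block boundaries rises during the stage by at most $\sum_i\Gamma^2SG^2\le4\Gamma^44^{-k}$. Within a block, the iterates move at most $3\Gamma SG\le6\Gamma^22^{-k}$ from a point with gradient norm at most $\Gamma2^{-k}$. By smoothness, every iterate of stage $k$ satisfies

$$f(x_t)-f^\star\le\Delta(x_t)\le25\,\Gamma_k^4\,4^{-k}.\tag{15}$$

**Iteration count.** Maximality of $j$ and Lemma 3.2 give $S\ge c\,2^i/(\Gamma^4\sqrt r)$. This also holds when $j=0$ is taken by default. So phase $i$ has at most

$$3\tau S^{-1/2+\eta}\le C\,\Gamma^2r^{1/4}\,2^{k+i/2+\eta k}$$

steps. Summing over phases and stages, every time $t$ in stage $k$ satisfies $t\le Cr^{1/4}k^62^{(3/2+\eta)k}$. Since $(3/2+\eta)(4/3-\eta)<2$, the right side of (15) is at most $C(r^{1/4}/t)^{4/3-\eta}$. Undoing the rescaling gives the stated rate. For the mean iteration the proof is complete.

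**Sampling errors.** Suppose all errors before time $t$ meet their tolerance. Then (15) holds at $x_t$, as one sees by setting the later errors to zero. Hence $\|\nabla f(x_t)\|\le1$. A single summand of (1) then has norm at most $\|u\|^2+\|u\|^3$, and second moment at most $36d^3$.

By Chebyshev's inequality, step $t$ misses its tolerance with conditional probability at most $36d^32^{18k}/B$. Stage $k$ has at most $8\cdot4^k$ steps, since each step is at least $1/2$. So the first miss occurs in stage $k$ with probability at most $\beta2^{-k}$, and these probabilities sum to at most $\beta$. Finally, $t+1\ge c2^k$ in stage $k$, which gives the batch bound. □

## C PROOFS OF THE LOWER BOUNDS

Take $L=R=1$ and a family with anytime exponent $q$. We may assume $1<q<2$. Fix a large $T$ and use the schedule for $d=\lceil\ln^2T\rceil+1$. Functions of fewer coordinates are admissible instances.

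Write $\varepsilon_t=Cd^pt^{-q}$ for the guarantee. The symbol $\lesssim$ hides factors polynomial in $\ln T$. Put

$$M_t=1+\sum_{i<t}\alpha_i,\qquad A_t=\max\{1,\alpha_0,\dots,\alpha_{t-1}\},\qquad Q_t(\lambda)=\prod_{i<t}(1-\alpha_i\lambda).$$

Smoothing does not change the gradient of $\lambda x^2/2$, so

$$\lambda Q_t(\lambda)^2\le2\varepsilon_t\quad\text{on }[0,1].\tag{16}$$

**Lemma C.1.** *For $1\le t\le T$, we have $t^q\lesssim M_t\le M_{t+1}\lesssim t^4$ and $\alpha_t\lesssim1+M_tt^{-q/2}$.*

*Proof.* At $\lambda=1/(2M_t)$ we have $Q_t\ge1/2$, so (16) gives $t^q\lesssim M_t$. The polynomial $\lambda Q_t^2$ has degree at most $2t+1$ and second derivative $-4(M_t-1)$ at zero. Two applications of Markov's polynomial inequality give $M_t\lesssim t^4$, and the same argument applies at time $t+1$.

For the last claim, assume $\alpha_t\ge1$. We first bound the radius. Run the schedule on $f(x)=(x^2+x_+^2)/4$, where $x_+=\max\{x,0\}$. The guarantee gives $|x_t|,|x_{t+1}|\le2\sqrt{\varepsilon_t}$, so $|f_{\mu_t}'(x_t)|\le4\sqrt{\varepsilon_t}$. Since $f_\mu'(x)\ge\mu/6-|x|$, we get $\mu_t\le36\sqrt{\varepsilon_t}$.

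Put $\gamma_0=1/(4M_t)$ and $\ell=36\sqrt{2\varepsilon_t\ln(2/\gamma_0)}$. If $\ell\ge1/4$, then $t\lesssim1$ and $\alpha_t\le M_{t+1}\lesssim1$. So assume $\ell<1/4$, which implies $\varepsilon_t<1/8$ and $\mu_t\le1$.

Run the schedule from $-1/2$ on $f(x)=-\gamma x+x_+^2/2$, for $\gamma\in[\gamma_0,1/2]$. For $\gamma=\gamma_0$ we have $x_t\le-1/4$. For $\gamma=1/2$ the guarantee forces $x_t>0$. By continuity, some $\gamma$ gives $x_t=-\ell$. For this $\gamma$, the Gaussian tail bound gives

$$f_{\mu_t}'(x_t)=-\gamma+\mathbb E(\mu_tu-\ell)_+\le-\gamma+\gamma_0/2\le-\gamma/2.$$

The guarantee at time $t+1$ requires $x_{t+1}\le\gamma+\sqrt{2\varepsilon_t}$. Hence $\alpha_t\le2+2(\ell+\sqrt{2\varepsilon_t})/\gamma_0$. □

**Lemma C.2.** *Let $0<s<1$. Suppose that, for all large $T$,*

$$\sum_{i<t}\alpha_i^s\lesssim t+A_t^s\qquad(1\le t\le T).\tag{17}$$

*Then $q\le2/(1+s)$.*

*Proof.* Otherwise, choose $q'\in(q/2,q)$ with $1-(1-s)q/2\le sq'$. Let $t\le T$ maximize $\Lambda=M_t/t^{q'}$. Then $\Lambda\ge1$, and Lemma C.1 gives $\Lambda\gtrsim T^{q-q'}$.

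Maximality and the same lemma give $A_t\lesssim\Lambda t^{q'-q/2}=M_tt^{-q/2}$. By (17), $M_t\lesssim tA_t^{1-s}+A_t$. If the second term dominates, then $t\lesssim1$, so $\Lambda\lesssim1$. If the first dominates, then $M_t^s\lesssim t^{1-(1-s)q/2}\le t^{sq'}$, and again $\Lambda\lesssim1$. Either case is a contradiction as $T\to\infty$. □

*Proof of Theorem 5.1.* For $0<s<1/2$, the Mellin transform of $\ln|1-x|$ gives

$$\frac\pi s\cot(\pi s)\sum_{i<t}\alpha_i^s=\int_0^\infty\ln|Q_t(\lambda)|\,\lambda^{-1-s}\,d\lambda.$$

The integrand is nonpositive on $(0,1/A_t]$. On $[1/A_t,1]$, (16) gives $\ln|Q_t|\lesssim1$, so this range contributes $\lesssim A_t^s$. On $[1,\infty)$ we have $\ln|Q_t|\le t\ln(1+A_t\lambda)$, which contributes $\lesssim t$.

Thus (17) holds. Apply Lemma C.2 and let $s\uparrow1/2$. Theorem 4.4 with $r=d$ shows that the supremum equals $4/3$. □

*Proof of Theorem 5.2.* We prove (17) for $s=7/13$, which gives $q\le13/10$.

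**The chain instance** (after Ma & Chen, 2026). Select $k\le d-1$ steps larger than $1$, and call them checkpoints. Let $1+Y_i$ be the $i$th checkpoint. Let $U_i-1$ be the sum of the steps strictly between it and the previous checkpoint, or of all earlier steps if $i=1$. Put $H_i=U_i+Y_i$ and $H_{k+1}=H_1$.

Take orthogonal vectors $X_1,\dots,X_{k+1}$ with

$$\|X_1\|=1,\qquad\|X_{i+1}\|^2=\|X_i\|^2\,\frac{Y_i}{U_i}\,\frac{H_{i+1}}{H_i+H_{i+1}}.$$

Set $g_i=(X_i-X_{i+1})/H_i$ for $i\le k+1$, where $X_{k+2}=0$. Let $\mathcal C=\operatorname{conv}\{0,g_1,\dots,g_{k+1}\}$ and

$$f(x)=\max_{g\in\mathcal C}\big\{\langle g,x\rangle-\tfrac12\|g\|^2\big\}.$$

This function is convex and $1$-smooth, with minimum $0$ at the origin. Its gradient is the projection onto $\mathcal C$.

For $i\le k$, consider $x=X_i-\tau g_i$ with $0\le\tau\le U_i-1$. Then $z=x-g_i$ equals $(1-\theta)X_i+\theta X_{i+1}$ for some $0<\theta\le U_i/H_i$. The choice of norms gives

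$$\langle z,g_i\rangle=\frac{(1-\theta)\|X_i\|^2-\theta\|X_{i+1}\|^2}{H_i}\ge\frac{\theta\|X_{i+1}\|^2}{H_{i+1}}=\langle z,g_{i+1}\rangle\ge0.$$

All other generators of $\mathcal C$ have nonpositive inner product with $z$. Hence $\nabla f(x)=g_i$, and GD started at $X_1$ lands on $X_{i+1}$ after checkpoint $i$.

Since $f(X_{k+1})\ge\|X_{k+1}\|^2/(2H_1)$, checkpoints before time $T$ must satisfy $\ln\|X_{k+1}\|^2\le O(\ln T)$.

For any $m>0$, Cauchy–Schwarz gives $m(H_i+H_{i+1})\le\sqrt{(H_i^2+m^2)(H_{i+1}^2+m^2)}$. Also $H_i+m^2/H_i\le(Y_i+m^2/Y_i)(1+U_i/(2m))$. Therefore

$$\|X_{k+1}\|^2\ge\prod_{i=1}^k\frac{m}{U_i\,(1+U_i/(2m))\,(1+m^2/Y_i^2)}.\tag{18}$$

**Localization.** Fix $t\le T$ and $a\in[1,A_t]$, and put $y_i=(\alpha_i-1)_+$ for $i<t$. Consider the $n_a$ steps with $y_i\ge a$. For each of them, let $u_i$ be one plus the sum of the steps since the previous such step, or since the start.

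Divide these steps into consecutive groups of $d-1$, the last possibly smaller. Apply (18) to each group with $m=4a$. Only the first member of a group has $U\ne u$. By Lemma C.1, replacing its $U$ by $u$ changes the logarithm by $O(\ln T)$. With $\phi(z)=\ln z+\ln(1+z/8)$, we obtain

$$\sum_{y_i\ge a}\Big[\ln4-\phi(u_i/a)-\ln\Big(1+\frac{16a^2}{y_i^2}\Big)\Big]\le O(\ln T)\Big(1+\frac{n_a}{d-1}\Big)\le O(\ln T)+0.01\,n_a.$$

Bound the concave function $\phi$ by its tangent at $\bar z=s/(1-s)=7/6$, and write $\phi'=\phi'(\bar z)$. Since $\sum u_i\le t+\sum_{y_i<a}y_i$,

$$\sum_{y_i\ge a}\Big[\ln4-\phi(\bar z)+\phi'\bar z-0.01-\ln\Big(1+\frac{16a^2}{y_i^2}\Big)\Big]-\phi'\sum_{y_i<a}\frac{y_i}a\le\frac{\phi't}a+O(\ln T).\tag{19}$$

**Averaging over thresholds.** Integrate (19) against $sa^{s-1}\,da$ on $[1,A_t]$. The right side gives $\lesssim t+A_t^s$.

On the left, extending the range to $(0,\infty)$ adds at most $O(t)$. Indeed, each summand is bounded above by a constant, and is nonpositive for $a>A_t$. Over the full range the two terms containing $\phi'$ cancel, so step $i$ contributes

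$$y_i^s\big(\ln4-\phi(\bar z)-0.01-I\big),\qquad I=\int_0^1\ln(1+16v^b)\,dv,\quad b=\frac{26}7.$$

Integration by parts, followed by comparison with the integral over $(0,\infty)$, gives

$$I=\ln17-b+b\int_0^1\frac{dv}{1+16v^b}\le\ln17-b+\frac{\pi\,16^{-1/b}}{\sin(\pi/b)}-\frac b{17(b-1)}<1.03.$$

On the other hand, $\ln4-\phi(7/6)=\ln(1152/385)>1.09$. Hence $0.05\sum_{i<t}y_i^s\lesssim t+A_t^s$. Since $\alpha_i^s\le1+y_i^s$, this is (17), and Lemma C.2 completes the proof. □
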